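\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}
\newcommand{\topk}{\operatorname{top}_k}
\newcommand{\sign}{\operatorname{sign}}

\title{On the Convergence of Top-$k$ Gradient Methods\\ without Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When workers with different data send the top-$k$ entries of their gradients, the averaged update is biased, and gradient descent can stall at an error floor or diverge. The known remedies change the messages, usually through error feedback. We show that the unmodified messages already suffice. Every continuously differentiable function that is bounded below is determined, up to a constant, by its top-$1$ gradients. On smooth strongly convex functions, a top-$k$ oracle can be turned into an \emph{exactly unbiased} gradient oracle with bounded relative variance, at polynomial expected cost.

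We also determine the price of doing without error feedback. For $n$ workers with smooth strongly convex losses, fixed dimension and condition number, and small $\epsilon$, the optimal number of messages is $\Theta(n/\epsilon)$ for deterministic methods and $\Theta(n^{1/3}/\epsilon^{2/3})$ for randomized ones. The deterministic upper bound extends to the Polyak-\L{}ojasiewicz condition and to scaled sign and low-rank compression.
\end{abstract}

\section{Introduction}

Gradient compression is a standard way to reduce communication in distributed learning. One of the most popular compressors, top-$k$, keeps the $k$ entries of largest magnitude and is therefore biased. \citet{AS20} analyzed stochastic gradient descent (SGD) for any bias $b$ with $\norm{b(x)}^2\le m\norm{\nabla f(x)}^2+\zeta^2$. The relative part $m<1$ slows the method down, whereas the additive part $\zeta^2$ produces an error floor. They asked whether different updates, or more structure in the bias, can make SGD robust.

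On a single machine, top-$k$ compression of the gradient has $\zeta=0$. With several workers this is no longer true, and the method can diverge even on strongly convex quadratics \citep{BHRS23}. The established remedies alter what the workers send, and there is an apparent reason why they must. Near the solution, the local gradients are nonzero and nearly constant. Each worker thus keeps reporting the same coordinates, and some coordinates may never be reported by anyone.

In this work we show that the missing coordinates are encoded in the messages that the same worker sends at \emph{other} points. The server can recover them on its own, so the error floor can be removed. We then find the optimal rate at which this can be done.

\paragraph{Algorithm and Setting.}
We consider
\begin{equation}
f^\star:=\inf_{x\in\R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
When the server sends a point $x$ to worker $i$, the worker replies with the message $\topk(\nabla f_i(x))$. Workers keep no state and report no function values. Our methods reconstruct the local gradients from such messages and then take a gradient step.

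\paragraph{Contributions.}
\begin{itemize}
\item We prove that top-$k$ gradients determine any $C^1$ function that is bounded below (Theorem~\ref{thm:rigid}). Hence there is no error floor, even on smooth non-convex problems (Theorem~\ref{thm:nonconvex}).
\item Under the Polyak-\L{}ojasiewicz (PL) condition, we give a deterministic method that uses $\cO(n/\epsilon)$ messages, for a class of compressors that includes top-$k$ (Theorem~\ref{thm:pl}).
\item On strongly convex functions, we build an exactly unbiased gradient estimator from top-$k$ messages (Theorem~\ref{thm:unbiased}). It reduces the complexity to $\cO(n^{1/3}/\epsilon^{2/3})$ (Theorem~\ref{thm:rand}).
\item We show that both bounds are optimal in $n$ and $\epsilon$, with no logarithmic gap, for every $k<d$. We also show that $\Omega(d-k)$ messages are needed to get below the floor at all (Theorem~\ref{thm:lower}).
\end{itemize}
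The upper bounds above hide polynomial factors in the dimension and the condition number, which we have not optimized. Our aim is to establish what top-$k$ messages make possible. Where error feedback is available, it remains far more efficient.

\section{Related work}

General biased oracles were studied by \citet{AS20}, whose one-step estimate we use in our outer loop. For recent lower bounds under relative errors, see \citet{VG26}. These works treat the bias as arbitrary within a norm bound. If the user can choose the size of the bias, then summable errors preserve convergence \citep{SLB11}, and multilevel estimators reduce the cost \citep{HCH21,ACJJS21}. A top-$k$ oracle offers no such choice.

In distributed learning, biased compression is usually combined with error feedback \citep{Seide14,SCJ18,Alistarh18}. The EF21 method \citep{RSF21} converges linearly under the PL condition for arbitrarily heterogeneous workers. Accelerated variants and tight analyses are given by \citet{GRRS25} and \citet{TTD26}. \citet{HR21} avoid worker memory by adding an unbiased sketch of the discarded part to the message. The lower bounds of \citet{HCYY22} concern worst-case compressors and permit error feedback. To our knowledge, it was not known whether unmodified top-$k$ messages allow exact convergence for general heterogeneous workers.

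Our work is closest in spirit to determination theorems in variational analysis. A convex function that is bounded below is determined, up to a constant, by the norm of its gradient \citep{BCD18,PSV21}, and this is stable under perturbations \citep{DD23}. Without convexity one also needs the values on the critical set \citep{DS22}. Integration along descent curves, as in these works, underlies our PL result. Theorem~\ref{thm:rigid} needs neither convexity nor critical values. Its proof is related to the fact that a solution of $u_xu_y=0$ in the plane depends on one variable only \citep{BPPT91}.

We borrow several other tools. Random truncation of a telescoping sum is due to \citet{McLeish11} and \citet{RG15}. The derivative formula for the $\ell_1$-constrained value function appears, for least squares, in \citet{BF08}. Our localization of the Frank--Wolfe method is in the spirit of \citet{GH16}. Finally, our two exponents are those of deterministic and randomized integration of Lipschitz functions, and our lower bounds adapt the bump construction of \citet{Bakhvalov59}.

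\section{Formal setting and assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\phi^\star=\inf\phi$.

\subsection{Regularity Assumptions}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[$\mu$-PL]\label{as:pl}
Each $\phi\in\{f,f_1,\dots,f_n\}$ satisfies $\norm{\nabla\phi(x)}^2\ge2\mu(\phi(x)-\phi^\star)$ for all $x$.
\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{as:sc}
Each $f_i$ is $\mu$-strongly convex.
\end{assumption}

Assumption~\ref{as:sc} implies Assumption~\ref{as:pl}. We put $\kappa=L/\mu\ge1$. The server knows the regularity constants, a starting point $x_0$, and bounds
\[
F\ge f(x_0)-f^\star,\qquad \Delta\ge f^\star-\frac1n\sum_i f_i^\star .
\]
The number $\Delta$ measures heterogeneity. One can take $\Delta=0$ if the workers share a minimizer. By smoothness,
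\begin{equation}\label{eq:local}
\frac1n\sum_i\norm{\nabla f_i(x)}^2\le\frac{2L}{n}\sum_i\bigl(f_i(x)-f_i^\star\bigr)\le 2L\bigl(f(x)-f^\star+\Delta\bigr).
\end{equation}

\subsection{Compressed Gradient Oracles}

\begin{definition}[Projection compressor]\label{def:proj}
A map $\cC\colon\R^d\to\R^d$ is a projection compressor with parameter $0\le m<1$ if, for all $g$,
\[
\norm{\cC(g)-g}^2\le m\norm g^2\qquad\text{and}\qquad\lin{\cC(g),g-\cC(g)}=0 .
\]
\end{definition}

It follows that $(1-m)\norm g^2\le\norm{\cC(g)}^2\le\norm g^2$. The operator $\topk$, with ties broken in favor of smaller indices, is a projection compressor with $m=1-k/d$.

\begin{definition}[Method without error feedback]
The server repeatedly chooses a worker $i$ and a point $x$, and receives the \emph{message} $\cC(\nabla f_i(x))$. It finally outputs a point $\hat x$. Its choices may depend on all earlier messages and, for a randomized method, on a random seed. The cost $N$ is the total number of messages, in expectation for a randomized method.
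\end{definition}

All methods below are of this kind, and arithmetic is exact. If points must be broadcast to all workers, our upper bounds grow by at most a factor $n$.

\begin{remark}[The error floor]
The averaged message $\frac1n\sum_i\cC(\nabla f_i(x))$ has a bias $b(x)$ with
\[
\norm{b(x)}^2\le m\norm{\nabla f(x)}^2+\frac mn\sum_i\norm{\nabla f_i(x)-\nabla f(x)}^2 .
\]
If the last term is at most $\zeta^2$, the analysis of \citet{AS20} gives the floor $\zeta^2/(2\mu(1-m))$ under Assumption~\ref{as:pl}. Evaluating this term at a minimizer of $f$ shows that we can choose $\Delta$ with $m\Delta\le\zeta^2/(2\mu)$. Thus $m\Delta$ plays the role of the floor in our bounds.
\end{remark}

\section{Gradient Reconstruction Framework}\label{sec:main}

All our upper bounds use Algorithm~\ref{alg:main}. They differ in how the gradient of a single local function, denoted $\phi$, is reconstructed. Proofs are deferred to the appendix.

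\begin{algorithm}[htb]
\caption{Gradient descent with reconstructed gradients}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\R^d$ and a sequence of tolerances
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE for each $i$, compute an estimate $g_t^i$ of $\nabla f_i(x_t)$ from messages of worker $i$
\STATE $g_t\gets\frac1n\sum_i g_t^i$, \quad $x_{t+1}\gets x_t-g_t/L$
\ENDFOR
\STATE {\bfseries Return:} $x_T$
\end{algorithmic}
\end{algorithm}

As in \citet{AS20}, smoothness gives
\begin{equation}\label{eq:outer}
f(x_{t+1})\le f(x_t)-\frac1{2L}\norm{\nabla f(x_t)}^2+\frac1{2L}\norm{g_t-\nabla f(x_t)}^2 .
\end{equation}

\subsection{Two-Sided Descent Lemma}

For a projection compressor, the descent lemma is nearly an identity. The server can read off how much a step decreases $\phi$, although it never sees a function value.

\begin{lemma}\label{lem:descent}
Let $\phi$ be $L$-smooth, let $\cC$ be a projection compressor, and put $c=\cC(\nabla\phi(x))$. For every $\gamma>0$,
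\begin{equation}\label{eq:twosided}
\bigl|\phi(x)-\phi(x-\gamma c)-\gamma\norm c^2\bigr|\le\frac{L\gamma^2}2\norm c^2 .
\end{equation}
If $\phi$ is also $\mu$-PL, then $\phi(x)-\phi^\star$ can be computed deterministically, to relative accuracy $\eta\in(0,1]$, from at most $36\kappa/((1-m)\eta)$ messages.
\end{lemma}

The estimate is obtained by running compressed gradient descent on $\phi$ and adding up $\gamma\norm c^2$ along the way.

\subsection{Gradient Norm Convergence}

On a non-convex function, nearby descent paths may end at different stationary points, whose values are unknown. For top-$k$ this turns out not to cause any ambiguity.

\begin{theorem}\label{thm:rigid}
Let $\phi,\tilde\phi\in C^1(\R^d)$, let $\phi$ be bounded below, and let $A>0$. Suppose that for every $x$ there is an index $j$ with
\[
\partial_j\phi(x)=\partial_j\tilde\phi(x)\qquad\text{and}\qquad\norm{\nabla\phi(x)-\nabla\tilde\phi(x)}\le A\,|\partial_j\phi(x)| .
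\]
Then $\phi-\tilde\phi$ is constant. In particular, this holds if $\topk(\nabla\phi)=\topk(\nabla\tilde\phi)$ everywhere.
\end{theorem}

Boundedness below cannot be dropped, as the functions $2x_1$ and $2x_1+\sin x_2$ show for $k=1$.

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{as:smooth} hold and let $\cC=\topk$. For every $\epsilon>0$, a deterministic method finds $\hat x$ with $\norm{\nabla f(\hat x)}^2\le\epsilon$, using a number of messages bounded in terms of $n,d,L,F,\Delta,1/\epsilon$. If the $f_i$ have $H$-Lipschitz Hessians, the bound is polynomial in these quantities and $H$.
\end{theorem}

The first bound comes from a compactness argument and is not explicit.

\begin{remark}[Convex functions]
The proof recovers $\nabla f_i(x)$ to any accuracy from a bound on $f_i(x)-f_i^\star$. By smoothness, $2n(F+\Delta)+L\norm{x-x_0}^2$ is such a bound. We can therefore make the errors in Algorithm~\ref{alg:main} summable. If $f$ is convex and has a minimizer, the averaged iterates then have error $\cO(1/T)$ after $T$ outer steps \citep[Proposition~1]{SLB11}. So the divergence on convex functions that \citet{AS20} exhibit for general biased oracles can be prevented for top-$k$ messages.
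\end{remark}

\subsection{Convergence under PL condition}

Finite differences of the values from Lemma~\ref{lem:descent} give all partial derivatives, including those that the compressor discards.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold, let $\cC$ be a projection compressor, and let $0<\epsilon\le F$. A deterministic method achieves $f(\hat x)-f^\star\le\epsilon$ with
\[
N=\cO\left(\frac\Delta\epsilon+\log\frac{2F}\epsilon\right)\cdot\frac{n\,d^2\kappa^4}{(1-m)^2}.
\]
\end{theorem}

\subsection{Unbiased Gradients on Strongly Convex Functions}

Lemma~\ref{lem:descent} is a quadrature rule, so one may hope to improve it by random sampling. This fails along the descent path itself, since the coordinate being moved need not stay visible during a step. We integrate along a different curve. Fix $x$ and define, for $r\ge0$,
\[
y(r)=\operatorname*{arg\,min}_{\norm{y-x}_1\le r}\phi(y),\qquad\lambda(r)=\norm{\nabla\phi(y(r))}_\infty .
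\]

\begin{lemma}\label{lem:path}
Let $\phi$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x_\phi$.
\begin{enumerate}
\item[(i)] The map $\lambda$ is $L$-Lipschitz, the map $y$ is $\sqrt\kappa$-Lipschitz, and
\begin{equation}\label{eq:integral}
\phi(x)-\phi^\star=\int_0^R\lambda(r)\,dr\qquad\text{for every }R\ge\norm{x-x_\phi}_1 .
\end{equation}
\item[(ii)] Given $r$, $\rho$ and a point within distance $\rho$ of $y(r)$, one can compute a point within distance $\rho/\sqrt8$ of $y(r)$ from $K=\lceil512\kappa d^2\rceil$ top-$k$ messages.
\end{enumerate}
\end{lemma}

The integrand in \eqref{eq:integral} is the largest entry of a gradient, so it is always visible. Stratified sampling now gives a gradient estimate with mean squared error $\nu$ at cost of order $\nu^{-2/3}$. Because this exponent is below one, the remaining bias can be removed completely.

\begin{theorem}\label{thm:unbiased}
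Let $\phi$ be $L$-smooth and $\mu$-strongly convex. For every $x$ and every $M>0$, one can compute a random vector $g$ with
\[
\E g=\nabla\phi(x),\qquad\E\norm{g-\nabla\phi(x)}^2\le M\norm{\nabla\phi(x)}^2
\]
from an expected number of $\cO(d^5\kappa^{8/3}M^{-2/3})$ top-$k$ messages.
\end{theorem}

In the terminology of \citet{AS20}, this oracle has no bias and $(M,0)$-bounded noise. Independent errors average out over the workers, which gives our main upper bound.

\begin{theorem}\label{thm:rand}
Let Assumptions~\ref{as:smooth} and~\ref{as:sc} hold, let $\cC=\topk$, and let $0<\epsilon\le F$. A randomized method achieves $\E f(\hat x)-f^\star\le\epsilon$ with
\[
N=\cO\left(\Bigl(\frac\Delta\epsilon\Bigr)^{2/3}+\log\frac{2F}\epsilon\right)\cdot n^{1/3}d^5\kappa^{13/3}.
\]
\end{theorem}

\subsection{Tightness of the Rates}

Numerical integration is an unavoidable part of the problem. We construct functions whose minimizer is an integral, while each message reveals only one sample of the integrand.

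\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\cC=\topk$ with $1\le k<d$, and let $m=1-k/d$, $n\ge2$, $\kappa\ge3$ and $F=\Delta>0$. Suppose that a method has cost at most $N$ and achieves $\E f(\hat x)-f^\star\le\epsilon$ on every problem with these parameters that satisfies Assumptions~\ref{as:smooth} and~\ref{as:sc}.
\begin{enumerate}
\item[(a)] If the method is deterministic and $\epsilon\le c\Delta/d$, then $N\ge c\,n\,m\Delta/\epsilon$.
\item[(b)] If $\epsilon\le c\Delta/(nd)$, then $N\ge c\,n^{1/3}(m\Delta/\epsilon)^{2/3}$.
\item[(c)] If $\epsilon\le c\,m\Delta$, then $N\ge(d-k)/8$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thm:pl} and~\ref{thm:rand}, this determines the optimal complexities for $\epsilon\le c\Delta/(nd)$:
\[
N_{\rm det}=\Theta\Bigl(\frac{n\Delta}\epsilon\Bigr),\qquad N_{\rm rand}=\Theta\Bigl(n^{1/3}\Bigl(\frac\Delta\epsilon\Bigr)^{2/3}\Bigr).
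\]
The implied constants depend only on $d$ and $\kappa$. By part (c), a polynomial dependence on $d$ is necessary even when $k=d/2$.

\section{Discussion of Examples}\label{sec:examples}

Table~\ref{tab:summary} compares several kinds of access to compressed gradients. It shows that the parameter $m$ alone does not decide whether the floor can be removed.

\begin{table}[htb]
\caption{Messages needed for small error $\epsilon$ on smooth strongly convex problems, for fixed $d$, $\kappa\ge3$ and $F=\Delta$.}\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
what the server receives & messages & source\\
\midrule
top-$k$ with error feedback & $\cO(n\log(1/\epsilon))$ & \citet{RSF21}\\
top-$k$, randomized server & $\Theta(n^{1/3}/\epsilon^{2/3})$ & Theorems~\ref{thm:rand}, \ref{thm:lower}\\
top-$k$, deterministic server & $\Theta(n/\epsilon)$ & Theorems~\ref{thm:pl}, \ref{thm:lower}\\
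scaled sign or low rank & $\cO(n/\epsilon)$ & Theorem~\ref{thm:pl}\\
average of the top-$k$ messages & can be impossible & Example~\ref{ex:average}\\
deterministically rounded gradients & can be impossible & Example~\ref{ex:round}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sign and low-rank compression}

The scaled sign $\cC(g)=\frac{\norm g_1}{d}\sign(g)$, with $\sign(0)=1$, is the orthogonal projection of $g$ onto the line through $\sign(g)$. It satisfies Definition~\ref{def:proj} with $1-m=1/d$. The best rank-$r$ approximation of a $d_1\times d_2$ matrix satisfies it with $1-m=r/\min\{d_1,d_2\}$. Theorem~\ref{thm:pl} covers both.

\subsection{Stochastic gradients}

Let $f=\E_\xi f_\xi$, where each $f_\xi$ is $L$-smooth and $\mu$-strongly convex. Suppose that a sampled client or mini-batch $\xi$ can answer several queries. Theorem~\ref{thm:unbiased} with $M=1$ then gives an unbiased estimate of $\nabla f(x)$ with second moment at most $2\E\norm{\nabla f_\xi(x)}^2$. Thus unbiased SGD can be run on top-$k$ messages, at an expected cost per step that does not depend on the target accuracy.

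\subsection{Averaged messages}

Our methods use the messages of the workers separately. Averaging them can destroy the information that compression preserves.

\begin{example}\label{ex:average}
For $n=d=2$ and $k=1$, there are two strongly convex problems with $\kappa=3$ and different minimizers, for which $\frac1n\sum_i\topk(\nabla f_i(x))$ is the same at every $x$.
\end{example}

Every method that sees only this average has a positive error floor on one of the two problems.

\subsection{Rounding}

The orthogonality condition in Definition~\ref{def:proj} cannot simply be dropped.

\begin{example}\label{ex:round}
Let $d=1$ and $\cC(g)=\sign(g)\,2^{\lfloor\log_2|g|\rfloor}$, with $\cC(0)=0$. Then $|\cC(g)-g|^2\le g^2/4$. There are two strongly convex problems with $n=2$, $\kappa=3$ and different minimizers, on which all individual messages coincide.
\end{example}

\section{Conclusion}

Top-$k$ compression discards most of a gradient, but the compressed gradient field still determines the function. Error feedback is therefore not needed for exact convergence. Unmodified top-$k$ messages do, however, rule out linear convergence, and they rule out a complexity that depends on the dimension only through $k/d$.

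We leave three questions open: the optimal dependence on $d$ and $\kappa$, whether the non-convex complexity is polynomial without Lipschitz Hessians, and what is possible when every message contains fresh noise.

{\small
\begin{thebibliography}{99}
\bibitem[Ajalloeian and Stich(2020)]{AS20} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem[Alistarh et~al.(2018)]{Alistarh18} D.~Alistarh, T.~Hoefler, M.~Johansson, N.~Konstantinov, S.~Khirirat, and C.~Renggli. The convergence of sparsified gradient methods. \emph{NeurIPS}, 2018.
\bibitem[Asi et~al.(2021)]{ACJJS21} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem[Bakhvalov(1959)]{Bakhvalov59} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in \emph{J. Complexity}, 31, 2015.
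\bibitem[Beznosikov et~al.(2023)]{BHRS23} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan. On biased compression for distributed learning. \emph{JMLR}, 24, 2023.
\bibitem[Boulmezaoud et~al.(2018)]{BCD18} T.~Z. Boulmezaoud, P.~Cieutat, and A.~Daniilidis. Gradient flows, second-order gradient systems and convexity. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem[Bruckner et~al.(1991)]{BPPT91} A.~M. Bruckner, G.~Petruska, D.~Preiss, and B.~S. Thomson. The equation $u_xu_y=0$ factors. \emph{Acta Math. Hungar.}, 57, 1991.
\bibitem[Daniilidis and Drusvyatskiy(2023)]{DD23} A.~Daniilidis and D.~Drusvyatskiy. The slope robustly determines convex functions. arXiv:2303.16277, 2023.
\bibitem[Daniilidis and Salas(2022)]{DS22} A.~Daniilidis and D.~Salas. A determination theorem in terms of the metric slope. \emph{Proc. Amer. Math. Soc.}, 150, 2022.
\bibitem[Gao et~al.(2025)]{GRRS25} Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.
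\bibitem[Garber and Hazan(2016)]{GH16} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Horv\'ath and Richt\'arik(2021)]{HR21} S.~Horv\'ath and P.~Richt\'arik. A better alternative to error feedback for communication-efficient distributed learning. \emph{ICLR}, 2021.
\bibitem[Hu et~al.(2021)]{HCH21} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem[Huang et~al.(2022)]{HCYY22} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. \emph{NeurIPS}, 2022.
\bibitem[Jaggi(2013)]{Jaggi13} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
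\bibitem[McLeish(2011)]{McLeish11} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, 17, 2011.
\bibitem[P\'erez-Aros et~al.(2021)]{PSV21} P.~P\'erez-Aros, D.~Salas, and E.~Vilches. Determination of convex functions via subgradients of minimal norm. \emph{Math. Program.}, 190, 2021.
\bibitem[Rhee and Glynn(2015)]{RG15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.
\bibitem[Richt\'arik et~al.(2021)]{RSF21} P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \emph{NeurIPS}, 2021.
\bibitem[Schmidt et~al.(2011)]{SLB11} M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NIPS}, 2011.
\bibitem[Seide et~al.(2014)]{Seide14} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
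\bibitem[Stich et~al.(2018)]{SCJ18} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem[Thomsen et~al.(2026)]{TTD26} D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
\bibitem[van den Berg and Friedlander(2008)]{BF08} E.~van den Berg and M.~P. Friedlander. Probing the Pareto frontier for basis pursuit solutions. \emph{SIAM J. Sci. Comput.}, 31, 2008.
\bibitem[Vasin and Gasnikov(2026)]{VG26} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\end{thebibliography}
}

\appendix

\section{Deferred Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:descent}}

By Definition~\ref{def:proj}, $\lin{\nabla\phi(x),c}=\norm c^2$, so \eqref{eq:twosided} follows from smoothness. For $\gamma\le1/L$, a step therefore decreases a $\mu$-PL function by at least
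\[
\frac\gamma2\norm c^2\ge\gamma\mu(1-m)\bigl(\phi(x)-\phi^\star\bigr).
\]
In particular, the error in \eqref{eq:twosided} is at most $L\gamma$ times the actual decrease.

Let $D=\phi(x)-\phi^\star$ and $J=\lceil\log_2(3/\eta)\rceil$. Run compressed gradient descent from $x$ in phases $j=0,\dots,J$. Phase $j$ makes $\lceil2/(\gamma_j\mu(1-m))\rceil$ steps of size $\gamma_j=2^{j-J}/L$. Output the sum of $\gamma\norm c^2$ over all steps.

Each phase multiplies the gap by at most $e^{-2}<1/4$, so phase $j$ starts with a gap of at most $4^{-j}D$. The output thus differs from $D$ by at most
\[
\sum_{j=0}^J2^{j-J}4^{-j}D+4^{-J-1}D\le3\cdot2^{-J}D\le\eta D .
\]
The number of messages is at most $\sum_j3\kappa2^{J-j}/(1-m)\le36\kappa/((1-m)\eta)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:rigid}}

Put $u=\phi-\tilde\phi$ and suppose that $\nabla u$ is not identically zero. Choose $\bar x$ such that $P=\{j:\partial_ju(\bar x)\ne0\}$ has the largest possible cardinality. Let $V=\bar x+\operatorname{span}\{e_j:j\notin P\}$.

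We claim that $\nabla u$ is constant on $V$. The set $W=\{x\in V:\nabla u(x)=\nabla u(\bar x)\}$ is nonempty and closed. Let $x\in W$. On a small open cube in $\R^d$ around $x$, the derivatives $\partial_ju$ with $j\in P$ are nonzero. By maximality of $P$, all other partial derivatives vanish on this cube. There $u$, and hence $\nabla u$, depends only on the coordinates in $P$. So $W$ is open in $V$, and $W=V$ by connectedness.

For $x\in V$, the index $j$ in the hypothesis satisfies $\partial_ju(x)=0$. Hence $j\notin P$ and $|\partial_j\phi(x)|\ge\norm{\nabla u(\bar x)}/A$. The gradient of $\phi|_V$ is therefore bounded away from zero. But $\phi$ is bounded below, so $\phi+\eta\norm{\cdot-\bar x}$ attains its minimum on $V$ for every $\eta>0$. At that point the gradient of $\phi|_V$ has norm at most $\eta$, a contradiction.

Equal top-$k$ gradients satisfy the hypothesis with $A=2\sqrt d$, where $j$ indexes a largest entry. \hfill$\Box$

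\subsection{Proof of Theorem~\ref{thm:nonconvex}}

We first estimate $\nabla\phi(x)$ to accuracy $\eta$, for an $L$-smooth $\phi$ with $\phi(x)-\phi^\star\le D$. We may assume that $x=0$ and $\phi(0)=0$.

\paragraph{General case.}
Let $\mathcal F$ be the class of these functions, and let $q_1,q_2,\dots$ be dense in $\R^d$. We claim that there is an $s$ such that any two functions in $\mathcal F$ with equal messages at $q_1,\dots,q_s$ have gradients at $0$ within distance $\eta$. The server can then query these points and use any consistent member of $\mathcal F$.

Otherwise there is a violating pair for every $s$. Gradients of functions in $\mathcal F$ are $L$-Lipschitz and have norm at most $\sqrt{2LD}$ at $0$. By the Arzel\`a--Ascoli theorem, a subsequence of the pairs converges, locally uniformly and together with the gradients, to $\phi,\tilde\phi\in\mathcal F$ with $\norm{\nabla\phi(0)-\nabla\tilde\phi(0)}\ge\eta$. The set
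\[
\Gamma=\bigl\{(g,\tilde g): g_j=\tilde g_j\text{ and }|g_j|=\norm g_\infty=\norm{\tilde g}_\infty\text{ for some }j\bigr\}
\]
is closed and contains every pair with $\topk(g)=\topk(\tilde g)$. Thus $(\nabla\phi,\nabla\tilde\phi)\in\Gamma$ at each $q_s$, and by continuity everywhere. This contradicts Theorem~\ref{thm:rigid}.

\paragraph{Lipschitz Hessian.}
Fix $d^2+1$ points $u_l$ in the unit ball, any $d+1$ of which are affinely independent. At a point $z$, query all points $z+\tau u_l$. Some index $j$ gives a largest entry at $d+1$ of them. Let $a$ be one of these $d+1$ values of $\partial_j\phi$, and let $v$ be the gradient of the affine function that interpolates them. Taylor's formula gives
\[
|a-\partial_j\phi(z)|\le L\tau,\qquad\norm{\nabla\phi(z)}_\infty\le|a|+L\tau,\qquad\norm{v-\nabla^2\phi(z)e_j}\le C_dH\tau ,
\]
where $C_d$ depends only on the points $u_l$. The last bound uses the symmetry of the Hessian. Set
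\[
\beta=\frac\eta{4\sqrt d},\qquad s=\min\Bigl\{\frac\beta{2L},\frac{\eta\beta}{4HD}\Bigr\},\qquad\tau=\min\Bigl\{\frac\beta{4L},\frac s{2C_d}\Bigr\}.
\]
Start from $z=0$ and $g=0$. While $|a|>\beta$, move to $z^+=z-s\sign(a)e_j$, add $s\sign(a)v$ to $g$, and query again.

Each move decreases $\phi$ by at least $s(\beta-L\tau)-Ls^2/2\ge s\beta/2$, so there are at most $2D/(s\beta)$ moves. Each added vector is within $Hs^2$ of $\nabla\phi(z)-\nabla\phi(z^+)$. The final gradient has norm at most $\eta/2$. Hence
\[
\norm{g-\nabla\phi(0)}\le\frac{2DHs}\beta+\frac\eta2\le\eta .
\]
This takes $\cO\bigl(d^2+d^3LD/\eta^2+d^3HD^2/\eta^3\bigr)$ messages.

\paragraph{Outer loop.}
Run Algorithm~\ref{alg:main} with $\eta=\sqrt\epsilon/4$ and $D=n(F+\Delta)$. By \eqref{eq:local}, this $D$ is valid as long as $f(x_t)\le f(x_0)$. Stop when $\norm{g_t}\le3\eta$, which implies $\norm{\nabla f(x_t)}^2\le\epsilon$. Before that, $\norm{\nabla f(x_t)}>2\eta$, and by \eqref{eq:outer} each step decreases $f$ by at least $3\eta^2/(2L)$. So there are $\cO(1+LF/\epsilon)$ iterations. \hfill$\Box$

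\subsection{Proof of Theorem~\ref{thm:pl}}

The following reduction is also used for Theorem~\ref{thm:rand}.

\begin{lemma}\label{lem:outer}
Let Assumptions~\ref{as:smooth}--\ref{as:pl} hold and let $a\in\{2/3,1\}$. Suppose that for every $x$ and $\nu\in(0,1]$, one can compute at expected cost at most $B\nu^{-a}$ a vector $g$ with
\[
\E\norm{g-\nabla f(x)}^2\le\frac\nu n\sum_i\norm{\nabla f_i(x)}^2 .
\]
Then Algorithm~\ref{alg:main} reaches expected error $\epsilon\le F$ at cost $\cO\bigl(B\kappa^{1+a}((\Delta/\epsilon)^a+\log(2F/\epsilon))\bigr)$.
\end{lemma}

\begin{proof}
Let $q=1-1/(2\kappa)$, $\epsilon_t=q^tF$ and $\nu_t=\epsilon_t/(2\kappa(\epsilon_t+\Delta))$. For $F_t=\E f(x_t)-f^\star$, inequalities \eqref{eq:local} and \eqref{eq:outer} and the PL condition give
\[
F_{t+1}\le(1-1/\kappa)F_t+\nu_t(F_t+\Delta).
\]
By induction, $F_t\le\epsilon_t$. The first $T$ with $\epsilon_T\le\epsilon$ satisfies $T\le1+2\kappa\log(F/\epsilon)$. The cost is at most
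\[
B(2\kappa)^a\sum_{t<T}\bigl(1+(\Delta/\epsilon_t)^a\bigr)\le B(2\kappa)^a\Bigl(T+\frac{(\Delta/\epsilon)^a}{1-q^a}\Bigr),
\]
and $1-q^a\ge a/(2\kappa)$.
\end{proof}

Now fix $\phi=f_i$, $x$ and $\nu$. One message gives $G=\norm{\cC(\nabla\phi(x))}$. If $G=0$, the gradient is zero. Otherwise put $\tau=\sqrt{\nu/d}\;G/L$. At the points $x,x+\tau e_1,\dots,x+\tau e_d$, the gradient has norm at most $2G/\sqrt{1-m}$. So $\phi-\phi^\star\le2G^2/(\mu(1-m))$ at these points.

Apply Lemma~\ref{lem:descent} at each of them with $\eta=\nu(1-m)/(8d\kappa)$. The absolute errors are at most $L\tau^2/4$. The forward difference quotients then estimate each $\partial_j\phi(x)$ to within $L\tau/2+L\tau/2$. The squared error of the resulting vector is at most
\[
dL^2\tau^2=\nu G^2\le\nu\norm{\nabla\phi(x)}^2 .
\]
After averaging over the workers, Lemma~\ref{lem:outer} applies with $a=1$ and $B=\cO(nd^2\kappa^2/(1-m)^2)$. \hfill$\Box$

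\subsection{Proof of Lemma~\ref{lem:path}}

Translate so that $x=0$.

\paragraph{Part (i).}
Let $r<r'$. Write $y,g,\lambda$ for $y(r),\nabla\phi(y(r)),\lambda(r)$, and use primes for the same quantities at $r'$. By optimality, $y$ minimizes $\lin{g,\cdot}$ over the $\ell_1$-ball of radius $r$, so $\lin{g,y}=-r\lambda$. The same holds at $r'$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\lin{g,y'-y}\ge-\lambda(r'-r),\qquad\lin{g',y-y'}\ge\lambda'(r'-r).
\end{equation}
We add these inequalities and use strong convexity and co-coercivity:
\[
\max\Bigl\{\mu\norm{y-y'}^2,\ \frac1L\norm{g-g'}^2\Bigr\}\le\lin{g-g',y-y'}\le(\lambda-\lambda')(r'-r).
\]
Since $|\lambda-\lambda'|\le\norm{g-g'}$, we obtain $|\lambda-\lambda'|\le L(r'-r)$, and then $\norm{y-y'}^2\le\kappa(r'-r)^2$. Convexity and \eqref{eq:holder} also give
\[
\lambda'(r'-r)\le\phi(y)-\phi(y')\le\lambda(r'-r).
\]
So $\phi(y(r))$ has derivative $-\lambda(r)$. As $y(0)=x$ and $y(R)=x_\phi$, this proves \eqref{eq:integral}.

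\paragraph{Part (ii).}
Let $\norm{w-y}\le\rho$, where $y=y(r)$. Define $z$ by $z_j=\sign(w_j)\max\{|w_j|-\rho,0\}$. Then $z_j$ lies between $0$ and $y_j$, and $|y_j-z_j|\le2\rho$. Therefore
\[
\norm{y-z}_1=\norm y_1-\norm z_1\le\bar r:=\min\{r-\norm z_1,\ 2d\rho\}.
\]
The $\ell_1$-ball with center $z$ and radius $\bar r$ thus contains $y$ and lies inside the original ball. Hence $y$ minimizes $\phi$ on it. Its Euclidean diameter is at most $4d\rho$.

Run the Frank--Wolfe method on this smaller ball. Its linear subproblem is solved by $z-\bar r\sign(\partial_j\phi)e_j$, where $j$ indexes a largest entry of the current gradient. So each step takes one message. For an $L$-smooth convex function on a compact convex set of diameter $D$, the error after $K\ge1$ steps is at most $2LD^2/(K+2)$ \citep[Theorem~1]{Jaggi13}. By strong convexity, the output $w^+$ satisfies
\[
\norm{w^+-y}^2\le\frac2\mu\cdot\frac{2L(4d\rho)^2}{K+2}\le\frac{\rho^2}8 .
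\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:unbiased}}

We use the following form of random truncation twice.

\begin{lemma}\label{lem:truncate}
Let $v$ be a fixed vector. Suppose that, for each $\ell\ge0$, the random vector $Y_\ell$ has expected cost at most $B4^\ell$ and satisfies $\E\norm{Y_\ell-v}^2\le S8^{-\ell}$. Then there is an unbiased estimator of $v$ with variance at most $45S$ and expected cost at most $4B$.
\end{lemma}

\begin{proof}
Take independent Bernoulli variables $Z_\ell$ with means $6^{-\ell}$, independent of all $Y_\ell$. Put
\[
Y=Y_0+\sum_{\ell\ge1}6^\ell Z_\ell(Y_\ell-Y_{\ell-1}).
\]
Almost surely, only finitely many terms have to be computed. The expected cost is at most $B+B\sum_{\ell\ge1}6^{-\ell}(4^\ell+4^{\ell-1})\le4B$. Since $Y_\ell\to v$ in $L^2$,
\[
Y-v=\sum_{\ell\ge1}(6^\ell Z_\ell-1)(Y_\ell-Y_{\ell-1}).
\]
These terms are centered and orthogonal. Their second moments sum to at most $(1+\sqrt8)^2S\sum_{\ell\ge1}(6/8)^\ell\le45S$.
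\end{proof}

\paragraph{Function values.}
Fix $x$, a radius $R\ge\norm{x-x_\phi}_1$ and an integer $J\ge1$. Put $s=R/J$ and $\rho=2\sqrt\kappa\,s$. We first compute points $w_0,\dots,w_{J-1}$ with $\norm{w_j-y(js)}\le\rho/2$, starting from $w_0=x$. By Lemma~\ref{lem:path}(i), $w_j$ is within $\rho$ of $y(r)$ for all $r\in[js,(j+1)s]$. So one application of Lemma~\ref{lem:path}(ii) gives $w_{j+1}$. These points are deterministic.

Independently for each $j$, draw $U_j$ uniformly from $[js,(j+1)s]$. Refine $w_j$ towards $y(U_j)$ a total of $\ell$ times, and let $Y_\ell$ be the $\ell_\infty$-norm of the gradient at the result. This costs $K\ell+1\le K4^\ell$ messages, and $|Y_\ell-\lambda(U_j)|^2\le L^2\rho^28^{-\ell}$. Conditionally on $U_j$, Lemma~\ref{lem:truncate} gives an unbiased estimator $\Lambda_j$ of $\lambda(U_j)$. Since $\lambda$ is $L$-Lipschitz,
\[
\operatorname{Var}\Lambda_j\le45L^2\rho^2+L^2s^2\le181\kappa L^2s^2 .
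\]
By \eqref{eq:integral}, $s\sum_j\Lambda_j$ is an unbiased estimator of $\phi(x)-\phi^\star$. Its variance is at most $181\kappa L^2R^4/J^3$, and its expected cost is at most $5KJ$.

\paragraph{Gradients.}
Let $\nu\in(0,1]$. One message gives $G=\norm{\nabla\phi(x)}_\infty$, and we return zero if $G=0$. Otherwise set
\[
\tau=\sqrt{\frac\nu d}\,\frac GL,\qquad R=\frac{2dG}\mu,\qquad J=\bigl\lceil8\kappa^{1/3}(R/\tau)^{4/3}\bigr\rceil=\cO\bigl(d^2\kappa^{5/3}\nu^{-2/3}\bigr).
\]
Because $\norm{x-x_\phi}_1\le dG/\mu$, the radius $R$ is valid at $x$ and at each $x+\tau e_j$. Estimate the values at these $d+1$ points independently and form forward difference quotients. Each quotient has squared bias at most $L^2\tau^2/4$ and variance at most $\frac{362}{512}L^2\tau^2$. The resulting vector has mean squared error at most $dL^2\tau^2\le\nu\norm{\nabla\phi(x)}^2$. Its expected cost is $\cO(dKJ)=\cO(d^5\kappa^{8/3}\nu^{-2/3})$.

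\paragraph{Removing the bias.}
For $M\le1$, let $Y_\ell$ be this gradient estimator with $\nu=M8^{-\ell}/45$. Its cost grows as $4^\ell$, so Lemma~\ref{lem:truncate} proves the claim. For $M>1$, put $\pi=2/(1+M)$. With probability $\pi$, compute the estimator for $M=1$ and divide it by $\pi$. Otherwise return zero. The result is unbiased and has relative variance at most $2/\pi-1=M$. The cost is multiplied by $\pi\le2M^{-2/3}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:rand}}

Apply Theorem~\ref{thm:unbiased} independently to every worker, with $M=n\nu$. The average of the estimates has mean squared error at most $\frac{n\nu}{n^2}\sum_i\norm{\nabla f_i(x)}^2$. Its expected cost is $\cO(nd^5\kappa^{8/3}(n\nu)^{-2/3})$. Lemma~\ref{lem:outer} applies with $a=2/3$ and $B=\cO(n^{1/3}d^5\kappa^{8/3})$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix smooth functions $\psi,\chi\colon\R\to\R$ as follows. The function $\psi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$. The function $\chi$ satisfies $\chi(t)=t$ for $|t|\le1$ and $\chi(t)=0$ for $|t|\ge2$. Below, $C$ depends only on $\psi$ and $\chi$, and $c_0\in(0,1)$ is a sufficiently small universal constant.

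\paragraph{The hard family.}
Let $b=\sqrt{8/(d-k)}$. Take integers $J\ge1$ and $1\le p\le\lceil(d-k)/2\rceil$, and a width $h$ with
\begin{equation}\label{eq:width}
\frac1{J\sqrt p}\le h\le\frac b3 .
\end{equation}
Write $x=(z,y)\in\R^{d-p}\times\R^p$ and let $x_0=0$. For $j=1,\dots,J$, put $\psi_j(r)=\psi(J(r-1)-j+1)$. The derivatives $\psi_j'$ vanish outside disjoint open subintervals of $(1,2)$.

Call $\sigma\in[-1,1]^{J\times p}$ \emph{admissible} if $|\sum_{j'\ge j}\sigma_{j'l}|\le pJ^2h^2$ for all $j$ and $l$. Define
\[
u_\sigma(z,y)=-\frac{c_0}{pJ^2}\sum_{j=1}^J\sum_{l=1}^p\sigma_{jl}\,\psi_j(\norm z)\,\chi(y_l/h).
\]
Choose numbers $a_1,\dots,a_n$ with sum zero and $3b\le|a_i|\le6b$. For this, use pairs $\pm3b$, and one triple $3b,3b,-6b$ if $n$ is odd. For admissible $\sigma^1,\dots,\sigma^n$, let
\[
f_i=q_i+u_{\sigma^i},\qquad q_i(z,y)=\tfrac12\norm{z-a_i\mathbf 1}^2+\tfrac12\norm y^2 .
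\]

\begin{lemma}\label{lem:family}
These functions have the following properties.
\begin{enumerate}
\item[(i)] They are $\frac32$-smooth and $\frac12$-strongly convex, and $F=\Delta=288/m$ are valid bounds.
\item[(ii)] The message of worker $i$ at $x$ equals $\topk\bigl(\nabla q_i(x)+(\nabla_zu_{\sigma^i}(x),0)\bigr)$. It depends on $\sigma^i$ only through one linear form in one row. Both the row and the form are determined by $x$.
\item[(iii)] We have $f(z,y)-f^\star\ge\frac14\norm{y-\theta}^2$, where $\theta_l=\frac{c_0}{npJ^2h}\sum_{i,j}\sigma^i_{jl}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $\sum_j\sigma_{jl}\psi_j(r)$ lies between two consecutive tail sums, counting the empty one. So it is at most $pJ^2h^2$ in absolute value. At most one $\psi_j$ has a nonzero derivative at $\norm z$, and only if $\norm z>1$. Hence the $zz$, $zy$ and $yy$ blocks of $\nabla^2u_\sigma$ have norms at most $Cc_0$, $Cc_0/(J\sqrt p\,h)$ and $Cc_0$. For small $c_0$, the same observations and \eqref{eq:width} give
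\[
\norm{\nabla^2u_\sigma}\le\tfrac12,\qquad|\partial_{z_s}u_\sigma|\le|z_s|,\qquad|\partial_{y_l}u_\sigma|\le h .
\]
The first bound gives smoothness and strong convexity. Moreover, $f_i(0)-f_i^\star\le\norm{\nabla f_i(0)}^2\le36b^2d=288/m$. The average of these gaps is the sum of the nonnegative numbers $f(0)-f^\star$ and $f^\star-\frac1n\sum_if_i^\star$. This proves (i).

If $\norm z\ge2$, then $\nabla u_\sigma=0$. If $\norm z<2$, then fewer than $(d-k)/2$ coordinates satisfy $|z_s|\ge b$. So at least $k$ coordinates satisfy $|z_s|<b$, and for these $|\partial_{z_s}f_i|>b$. A coordinate with $|y_l|<2h$ has a derivative of size at most $3h\le b$, with or without the perturbation, and is not selected. A coordinate with $|y_l|\ge2h$ has $\partial_{y_l}u_\sigma=0$. This proves the formula in (ii). The vector $\nabla_zu_\sigma$ depends on $\sigma$ only through $\sum_l\sigma_{jl}\chi(y_l/h)$, for the one $j$, if any, with $\psi_j'(\norm z)\ne0$.

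Finally, $f=\frac12\norm z^2+\frac12\norm y^2-\lin{\theta,y}+\text{const}$ on the set where $\norm z\le1$ and $\norm y_\infty\le h$. Since $\norm\theta_\infty\le c_0h$, the point $(0,\theta)$ is the minimizer. Strong convexity gives (iii).
\end{proof}

Replacing $f_i$ by $\alpha f_i(\beta\,\cdot)$, with $\alpha=m\Delta/288$ and $\alpha\beta^2=2L/3$, gives problems with the parameters of the theorem. The operator $\topk$ commutes with positive scaling. So it suffices to consider the unscaled family with target accuracy
\[
\epsilon_0=\frac{288\,\epsilon}{m\Delta}.
\]
We write $\hat y$ for the $y$-part of the output.

\paragraph{Part (a).}
Take $p=1$, $J=\lfloor c_0^2/(32\epsilon_0)\rfloor$ and $h=J^{-1/2}$. Since $1/\epsilon_0\ge(d-k)/(288c)$, condition \eqref{eq:width} holds for small $c$. Every $\sigma\in[-1,1]^J$ is admissible.

Suppose that $N\le nJ/2$, and run the method with all $\sigma^i=0$. By Lemma~\ref{lem:family}(ii), its messages involve at most $nJ/2$ entries. Set all other entries to $+1$, or all to $-1$. Both problems produce the same messages and the same output. Their values of $\theta$ have opposite signs and size at least $c_0/(2\sqrt J)$. On one of them the error is at least $c_0^2/(16J)>\epsilon_0$. Hence $N>nJ/2$, which proves (a).

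\paragraph{Part (b).}
Take $p=1$, $J=\lfloor(c_0^2/(2^{15}n\epsilon_0))^{2/3}\rfloor$ and $h^2=2J^{-3/2}$. Since $1/(n\epsilon_0)\ge(d-k)/(288c)$, for small $c$ we have $J\ge256$ and \eqref{eq:width}. A sign vector is admissible if its tail sums are at most $2\sqrt J$ in absolute value. By Kolmogorov's maximal inequality, at least three quarters of all sign vectors are admissible.

Draw the $\sigma^i$ independently and uniformly from the admissible sign vectors, and put $S_i=\sum_j\sigma^i_j$. With each message, reveal the sign on which it may depend. Let $\mathcal R$ be the final record, consisting of the seed and the revealed signs. For a fixed seed, the event that a given record occurs prescribes certain signs of each worker and nothing else. So the $\sigma^i$ are independent given $\mathcal R$. With $\hat S_i=\E[S_i\mid\mathcal R]$, we obtain
\begin{equation}\label{eq:bayes}
\E(\hat y-\theta)^2\ge\E\operatorname{Var}(\theta\mid\mathcal R)=\frac{c_0^2}{2n^2J^{5/2}}\sum_i\E(S_i-\hat S_i)^2 .
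\end{equation}

Suppose that $N\le nJ/8$, and let $Q_i$ be the number of messages of worker $i$. At least half of the workers have $\E Q_i\le J/4$, and thus $\Pr(Q_i\le J/2)\ge1/2$. Consider such a worker, and fix the seed and the signs of all other workers. The possible records correspond to disjoint subcubes of $\{-1,1\}^J$, and each record determines a value $\hat S_i$.

If $Q_i\le J/2$, the subcube has at least $J/2$ free signs. Any given value of $S_i$ is then taken on at most a fraction $\sqrt{2/J}$ of the subcube. The possible values are $2$ apart. So $|S_i-\hat S_i|<\sqrt J/16$ holds on at most a fraction
\[
\Bigl(\frac{\sqrt J}{16}+1\Bigr)\sqrt{\frac2J}\le\frac{\sqrt2}8
\]
of the subcube. Summing over the subcubes and dividing by the fraction of admissible vectors, we find
\[
\Pr\bigl(Q_i\le J/2,\ |S_i-\hat S_i|<\sqrt J/16\bigr)\le\frac43\cdot\frac{\sqrt2}8<\frac14 .
\]
Therefore $\E(S_i-\hat S_i)^2\ge J/1024$ for at least $n/2$ workers. By \eqref{eq:bayes} and Lemma~\ref{lem:family}(iii), the expected error is at least $c_0^2/(2^{14}nJ^{3/2})>\epsilon_0$. Hence $N>nJ/8$, which proves (b).

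\paragraph{Part (c).}
Take $p=\lceil(d-k)/2\rceil$, $J=3$ and $h^2=1/(3p)$, so that \eqref{eq:width} holds. Let all rows of all $\sigma^i$ equal one vector $v\in[-1,1]^p$. This choice is admissible, and $\theta=c_0hv$. Each message is determined by one linear measurement of $v$. Put $\hat v=\hat y/(c_0h)$, and let $Q$ be the number of messages.

First let $v$ be a standard Gaussian vector, define the messages by the formula in Lemma~\ref{lem:family}(ii), and stop the method after $\lfloor p/2\rfloor$ messages. Given the seed and the measurements, $v$ is Gaussian, and its covariance is an orthogonal projector of rank at least $p/2$. The conditional expectation of $e^{-\norm{v-\hat v}^2/\eta}$ is therefore at most $(1+2/\eta)^{-p/4}$, for any $\eta>0$. By Markov's inequality,
\[
\Pr\bigl(Q\le p/2,\ \norm{v-\hat v}^2\le\eta p\bigr)\le e^p(1+2/\eta)^{-p/4}\le8^{-p}
\]
for a small universal $\eta$.

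Now condition $v$ to lie in $[-1,1]^p$, an event of probability at least $2^{-p}$. The displayed probability becomes at most $1/4$. If $N\le p/4$, then $\Pr(Q\le p/2)\ge1/2$ under this prior. So $\norm{v-\hat v}^2>\eta p$ with probability at least $1/4$. The expected error is then at least $c_0^2\eta/48$, which exceeds $\epsilon_0\le288c$ for small $c$. Hence $N>p/4\ge(d-k)/8$. \hfill$\Box$

\section{Deferred Proofs for Section~\ref{sec:examples}}

We use $\psi$ and $\chi$ from Appendix~\ref{app:lower} and let $\theta=\pm c_0$. For small $c_0$, each perturbation below has a gradient of norm at most $1$ and a Hessian of norm at most $1/2$. All local functions are then $\frac32$-smooth and $\frac12$-strongly convex.

\subsection{Averaged messages}

For Example~\ref{ex:average}, take
\begin{align*}
f_1(z,y)&=\tfrac12(z-5)^2+\tfrac12y^2-\theta\,\psi(z)\chi(y),\\
f_2(z,y)&=\tfrac12(z+5)^2+\tfrac12y^2-\theta\,(1-\psi(z))\chi(y).
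\end{align*}
The gradient of $f_1$ depends on $\theta$ only where $z<1$ and $|y|<2$. There $|\partial_zf_1|>3>|\partial_yf_1|$, so worker $1$ sends $\partial_zf_1$. In the same way, worker $2$ sends $\partial_zf_2$ wherever its gradient depends on $\theta$.

The messages thus depend on $\theta$ only where $0<z<1$ and $|y|<2$. There they contain the terms $\mp\theta\psi'(z)\chi(y)$, which cancel in the average. However, $f=\frac12z^2+\frac12y^2-\frac\theta2\chi(y)+\text{const}$ is minimized at $(0,\theta/2)$. \hfill$\Box$

\subsection{Rounding}

For Example~\ref{ex:round}, take $f_{1,2}(x)=\frac12(x\mp12)^2-\theta\chi(x)$. The derivatives depend on $\theta$ only for $|x|<2$. There $9<|f_i'(x)|<15$, so the messages are $\mp8$ for both values of $\theta$. The minimizer of $f$ is $\theta$. \hfill$\Box$

\end{document}
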